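# Eliminating All but One Bad Critical Point from Loss Landscapes, and Why the Last One Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohl-Dickstein and Kawaguchi [1] observed that two auxiliary parameters remove every bad critical point from a loss whose minimum is zero, by moving the trouble to infinity. We determine what can be done when nothing may escape to infinity. For any bounded Lipschitz loss of this kind, nearly linearly many auxiliary parameters make every critical point near-optimal, except for a single nondegenerate saddle. That last point can be removed with polynomially many parameters if and only if the loss can be minimized with polynomially many statistical queries. For one-hidden-layer networks on $n$ bits, removing it takes $\Omega(2^{n/2})$ parameters, whatever the architecture, surrogate loss, or numerical precision. The obstruction is exactly the Euler characteristic of the parameter space. It disappears if one parameter is an angle. On a sphere, these networks need only polynomially many parameters if the dimension is odd, and exponentially many if it is even.

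## I. Eliminating all bad critical points but one

Fix a finite set $E$ of possible examples, and a per-example loss $\ell(\theta;e)\in[0,1]$ with parameters $\theta\in\mathbb R^d$. A dataset is a probability distribution $\mu$ on $E$, and its loss is $L_\mu(\theta)=\mathbb E_{e\sim\mu}\,\ell(\theta;e)$. As in [1], we consider data that can be fit perfectly. Given a set $\Omega\subseteq\mathbb R^d$, let $\mathcal D$ consist of the datasets for which $L_\mu$ vanishes somewhere on $\Omega$.

A *modification* consists of a parameter space $Z$, a new per-example loss $\tilde\ell(z;e)$, and a read-out $z\mapsto\theta(z)$. Its landscape is

$$\tilde L_\mu(z)=\mathbb E_{e\sim\mu}\,\tilde\ell(z;e).$$

A modification may depend on $\ell$ in any way, but it is fixed before the data are seen. This covers added units, overparameterization, surrogate losses, and regularizers. A critical point $z$ of $\tilde L_\mu$ is *bad* if $L_\mu(\theta(z))$ exceeds a stated accuracy.

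The modification in [1] is $\tilde\ell=\ell\cdot(1+(a\exp(b)-1)^2)+\lambda a^2$. It has no bad critical points, but descent can drive $b$ to infinity. To exclude this, call a modification on Euclidean space *confined* if every per-example gradient points outward on all sufficiently large spheres. A Lipschitz loss plus weight decay is confined.

Call a finite set $H\subset\mathbb R^d$ an *$\epsilon$-cover* if, for each $\mu\in\mathcal D$, some $h\in H$ has $\ell(h;e)\le\epsilon$ on the whole support of $\mu$. Fix $\epsilon\in(0,1)$ and such a cover, and put

$$k=\lfloor \epsilon^{-1}\ln|H|\rfloor+1 .$$

If $\Omega$ lies in a ball of radius $R$ and $\ell$ is $K$-Lipschitz on $\Omega$, we can take $\ln|H|\le d\ln(1+2RK/\epsilon)$. Then $k$ is nearly linear in $d$ and does not depend on the amount of data.

**Theorem 1.** *There is a smooth modification with parameters $z=(\theta,a)\in\mathbb R^d\times\mathbb R^{5k}$ such that:*

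1. *$\tilde\ell(z;e)=\|z\|^2$ outside a compact set;*
2. *for every $\mu\in\mathcal D$, every critical point $(\theta,a)\ne0$ of $\tilde L_\mu$ has $L_\mu(\theta)<3\epsilon$;*
3. *near the origin $\tilde\ell$ does not depend on $e$, and the origin is a nondegenerate saddle.*

The construction starts from a data-independent sum of "Mexican hats",

$$G(a)=\sum_{i=1}^{2k}\big(\|v_i\|^2-1\big)^2+\|y\|^2,\qquad a=(v_1,\dots,v_{2k},y)\in(\mathbb R^2)^{2k}\times\mathbb R^k. \tag{1}$$

At a critical point of $G$, each $v_i$ is on the rim of its hat or at the center. A rim supplies a free angle, and a center supplies directions of negative curvature.

A good $\theta$ can always be found by $k$ successive exact tests on the data. If there are $k$ free angles, we let each angle perform one test. If there are fewer, the negative directions serve as Lagrange multipliers, and with their help a single angle performs all the tests. Only the origin has no angle to work with.

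The proof is in Appendices A and B. Appendix E shows that the number of auxiliary parameters is optimal in terms of $|H|$ and $\epsilon$, up to a factor $O(\log(1/\epsilon))$.

## II. Eliminating the last one

The cost of removing the remaining saddle depends on the Euler characteristic $\chi(Z)$. When $\chi(Z)=0$, the cost is at most a constant factor.

**Theorem 2.** *On each of the following spaces there is a smooth modification, with a smooth read-out, such that for every $\mu\in\mathcal D$, every critical point of $\tilde L_\mu$ has $L_\mu(\theta(z))<3\epsilon$.*

*(a) The space of $(\theta,a,b)\in\mathbb R^d\times\mathbb R^{5k}\times S^1$. Here the read-out is $\theta$, and $\tilde\ell=\|(\theta,a)\|^2$ outside a compact set.*

*(b) Any closed connected manifold of dimension at least $10k+2$ with $\chi=0$.*

Gradient flow on these landscapes therefore has only good limit points, from every initialization.

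When $\chi(Z)\neq0$, the absence of bad critical points forces the existence of an algorithm. A *statistical query (SQ) algorithm* [5] adaptively chooses functions $q:E\to[-1,1]$. For each one it receives $\mathbb E_\mu q$ up to an adversarial error $\tau$, the tolerance. Our algorithms are deterministic, and we count only their queries.

**Theorem 3.**

*(a) Let $Z$ be a compact Riemannian manifold of dimension $D\ge1$ with $\chi(Z)\ne0$. Take a modification on $Z$ with $C^1$ per-example losses and an arbitrary read-out. If $Z$ has a boundary, assume that all per-example gradients point outward there. Suppose that for every $\mu\in\mathcal D$, every critical point has $L_\mu(\theta(z))\le\epsilon$. Then for each $\eta\in(0,1/4)$, some SQ algorithm finds $\theta$ with $L_\mu(\theta)\le\epsilon+3\eta$ for every $\mu\in\mathcal D$, using*

$$O\big(D^6\eta^{-4}\log(2|E|)\big)\ \text{ queries of tolerance }\ \eta^2/(8D^2).$$

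*(b) Conversely, suppose that $T$ queries of tolerance $\tau\le1$ suffice to reach loss at most $\epsilon$ on $\mathcal D$. Then for some $D=\mathrm{poly}(T,1/\tau,\log|E|)$ there is a smooth confined modification on $\mathbb R^D$ whose critical points all have $L_\mu(\theta(z))\le\epsilon$, for every $\mu\in\mathcal D$. There is also one on every closed manifold of dimension at least $2D$.*

Part (a) applies to every confined modification, by taking $Z$ to be a large ball. It assumes nothing about convexity or conditioning. The read-out in part (b) is discontinuous, and Appendix E shows that this cannot be avoided.

The proof of (a) reweights the data as a function of $z$, suppressing examples whose gradients are outliers at $z$. Since $\chi(Z)\ne0$, some $z$ is critical for its own weighting. No small group of examples holds that critical point in place. It therefore survives, after a slight reweighting, on every dataset with roughly the same low-order gradient statistics. The same argument gives an explicit bound.

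**Corollary 4.** *Let $E=X\times\{\pm1\}$ and $\ell(\theta;x,y)=|f_\theta(x)-y|/2$, where $f_\theta:X\to[-1,1]$. Let $A$ be an $r\times|X|$ sign matrix, each row of which equals $f_\theta$ for some $\theta\in\Omega$. Every modification as in Theorem 3(a) with $\epsilon=1/4$ has*

$$D\ \ge\ \frac{\sqrt{r|X|}}{240\,\|A\|_{\rm op}} .$$

*This holds even if the read-out may be any function $X\to[-1,1]$.*

For example, take one-hidden-layer ReLU networks on $\{\pm1\}^n$, $n\ge2$, with $n$ hidden units, weights and biases in $[-n,n]$, and output clipped to $[-1,1]$. At constant accuracy $k=O(n^2\log n)$. These networks represent all $2^n$ parities, whose matrix has norm $2^{n/2}$. Table 1 collects the consequences.

| Parameter space | Bad critical points | Dimension $D$ |
|---|---|---|
| $\mathbb R^D$, not confined [1] | none | $O(n^2)$ suffices |
| $\mathbb R^D$, confined | at most one | $O(n^2\log n)$ suffices |
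| $\mathbb R^D$, confined | none | at least $2^{n/2}/240$ |
| $\mathbb R^{D-1}\times S^1$, confined | none | $O(n^2\log n)$ suffices |
| Sphere $S^D$, $D$ odd | none | $O(n^2\log n)$ suffices |
| Sphere $S^D$, $D$ even | none | at least $2^{n/2}/240$ |

Table 1. **The last bad critical point is exponentially expensive exactly when the Euler characteristic is nonzero.** The entries are for the networks above, with "bad" meaning loss above $1/4$.

The proofs are in Appendices B, C and D.

## III. Which of these results is the deep one?

The note [1] leaves open whether this way of removing bad minima is trivial or deep. The theorems above locate the boundary. A confined landscape with no bad local minima and a single bad strict saddle exists for every zero-loss problem, including intractable ones. By itself, it is no evidence that learning is easy. Removing that one saddle yields an algorithm, with no quantitative assumption on the landscape.

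The constructions in [1–3] allow divergence. Liang, Sun and Srikant [4] remove both divergence and bad local minima for particular networks. In general their networks need more neurons than training examples, and they do not remove saddles. Furman et al. [9] show that a conditionally benign landscape can coexist with hardness, which they trace to degenerate saddles. Theorem 2 shows that hardness needs no bad critical points at all. Abbe et al. [10] simulate learning algorithms by high-precision gradient descent, from a prescribed initialization.

The closest lower bounds that we know assume linearity or convexity. Forster [6] proved the bound of Corollary 4, without the factor 240, for linear classifiers. Corollary 4 extends it to every confined model without bad critical points. Feldman, Guzmán and Vempala [7] derive SQ algorithms from bounded convex programs solved to inverse-polynomial accuracy. Chornomaz, Moran and Waknine [8] use a Borsuk–Ulam theorem to bound the dimension of convex surrogates at any precision. For parities their bound is $n$.

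Several ingredients are borrowed. The tests in Appendix A are a form of the halving algorithm [11]. The weights in Appendix C come from robust estimation of scatter [12]. Outlier removal was used to learn halfspaces in [13], and the multiplicative-weights step follows [14]. The random rounding in Appendix D is as in [15]. Theorem 2(b) uses round Morse functions [16, 17].

Our constructions are existence results. They give approximate minima, whereas [1] gives exact ones. They may also be expensive to evaluate and very badly conditioned. For SQ-hard problems bad conditioning is unavoidable, since gradient descent on a well-conditioned landscape is itself an SQ algorithm.

## Appendix A. A good parameter can be found by $k$ linear tests

A bar denotes an average over $e\sim\mu$.

A *test tree* is a finite rooted tree whose leaves are labeled by points of $\mathbb R^d$. Each edge $o$ carries a function $p_o:E\to\mathbb R$, and at each internal node the functions on the outgoing edges sum to $1$. An edge is *open* for $\mu$ if $\bar p_o>0$. A leaf is open if every edge on the path to it is open.

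**Lemma 5.** *There is a test tree of depth at most $k$ such that, for every $\mu\in\mathcal D$, the label $\theta$ of every open leaf has $L_\mu(\theta)<3\epsilon$.*

*Proof.* Nodes carry subsets $V\subseteq H$, starting with $H$ at the root. A node with $V=\emptyset$ is a leaf with an arbitrary label. Otherwise let $\ell_V(e)$ be the mean of $\ell(h;e)$ over $h\in V$, and give the node two kinds of edges.

For each $h\in V$ there is an edge to a leaf labeled $h$, with
$$p_h(e)=\frac{\epsilon+\min(\ell_V(e),2\epsilon)-\ell(h;e)}{\epsilon|V|}.$$

For each $e'\in E$ with $\ell_V(e')>2\epsilon$ there is an edge to a node carrying $V_{e'}=\{h\in V:\ell(h;e')\le\epsilon\}$, with
$$p_{e'}(e)=\mathbf 1[e=e']\,\frac{\ell_V(e)-2\epsilon}{\epsilon}.$$

These functions sum to $1$, because $\min(t,2\epsilon)+(t-2\epsilon)_+=t$.

Since $2\epsilon<\ell_V(e')\le\epsilon+1-|V_{e'}|/|V|$, we have $|V_{e'}|<(1-\epsilon)|V|$. An internal node at depth $j$ therefore satisfies $1\le|V|\le\exp(-\epsilon j)|H|$, so the tree has depth at most $k$.

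Let $\mu\in\mathcal D$, and let $h^*\in H$ have loss at most $\epsilon$ on its support. An edge $e'$ can be open only if $e'$ is in that support. Along an open path $h^*$ thus remains in $V$, and the path ends with an edge of the first kind. For that edge, $\bar p_h>0$ implies $L_\mu(h)<3\epsilon$. ∎

## Appendix B. All critical points with a free angle can be made good

Write $S^1=\mathbb R/\mathbb Z$. The next two lemmas hold for any test tree of depth at most $k$. The functions they construct do not depend on $\mu$, and their conclusions hold for every distribution $\mu$.

**Lemma 6 ($k$ angles).** *There are smooth functions $F(c;e)$ and $\Theta(c)$ of $c\in(S^1)^k$ such that, at every critical point of $\bar F$, $\Theta(c)$ is the label of an open leaf.*

*Proof.* Use induction on the depth. For a single leaf take $F=0$, and let $\Theta$ be its label.

Otherwise, for each edge $o$ leaving the root, let $F_o,\Theta_o$ be the functions of $c'=(c_2,\dots,c_k)$ given by its subtree. Choose smooth bumps $\zeta_o$ on $S^1$ with disjoint supports, each equal to $1$ on some arc. Choose smooth $\psi_o\ge0$ of integral $1$ supported in that arc. Set

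$$F=\Lambda\int_0^{c_1}\Big(\sum_op_o(e)\psi_o(t)-1\Big)dt+\sum_o\zeta_o(c_1)F_o(c';e),\qquad \Theta=\sum_o\zeta_o(c_1)\Theta_o(c'),$$

where $\Lambda>\sup|\sum_o\zeta_o'F_o|$. The integral is periodic in $c_1$ because $\sum_op_o=1$.

If $\partial_{c_1}\bar F=0$, the choice of $\Lambda$ gives $\bar p_o\psi_o(c_1)>0$ for some $o$. That edge is open, $\zeta_o(c_1)=1$, and the other bumps vanish at $c_1$. The remaining equations say that $c'$ is critical for $\bar F_o$, and the induction applies. ∎

**Lemma 7 (one angle).** *There are smooth functions $m(b;e)\in\mathbb R^k$, $g(w,b;e)\in\mathbb R$ and $\Theta(b)$, where $b\in S^1$ and $w\in\mathbb R^k$, with the following properties. The function $g$ and its first derivatives are bounded. For every $\delta>0$, at every critical point $(\lambda,w,b)\in\mathbb R^k\times\mathbb R^k\times S^1$ of*

$$\langle\lambda,w\rangle-\delta\langle\lambda,\bar m(b)\rangle+\delta^2\,\bar g(w/\delta,b), \tag{2}$$

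*$\Theta(b)$ is the label of an open leaf.*

*Proof.* We first work with $b\in\mathbb R$. We claim that for every closed interval $I$ of positive length and every $\kappa>0$, there are smooth $m$, $\Theta$ and $f(w,b;e)$ such that:

- $m$ and $\Theta$ vanish outside $I$;
- $f$ equals $0$ to the left of $I$ and $1$ to its right, and $f$ and its first derivatives are bounded;
- $\Phi(b)=\bar f(\bar m(b),b)$ satisfies $\Phi'(b)>\kappa$ only if $\Theta(b)$ labels an open leaf.

For a single leaf, take $m=0$ and let $f$ be a smooth step that rises only in the middle third of $I$. Let $\Theta$ be the label times a bump that is supported in $I$ and equals $1$ on that third.

Otherwise, give the edges $o$ leaving the root disjoint closed intervals $I_o$ in the interior of $I$. Let $s_o$ be a smooth nondecreasing step from $0$ to $1$ across $I_o$. Let the bumps $\zeta_o$ equal $1$ near $I_o$ and have disjoint supports in $I$. Choose a smooth $\rho\ge0$, bounded and with bounded derivative, that vanishes on $(-\infty,0]$ and satisfies

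$$(p-\rho(p))\,s_o'(b)\le\kappa/2\qquad\text{for all } o,\ b,\text{ and } p\le\max_{o',e}p_{o'}(e).$$

A close enough smoothing of a truncation of $\max(p,0)$ will do.

By induction, obtain $m_o,f_o,\Theta_o$ for the subtree below $o$, the interval $I_o$, and the threshold $\kappa/(1+2\sup\rho)$. With $w=(w_1,w')$, set $\Theta=\sum_o\Theta_o$ and

$$m=\Big(\sum_o\zeta_op_o,\ \sum_om_o\Big),\qquad f=\sum_op_o(e)s_o(b)+\rho(w_1)\sum_o\big(f_o(w',b;e)-s_o(b)\big).$$

The first two properties hold by construction. Outside the intervals $I_o$ we have $\Phi'=0$. On $I_o$,

$$\Phi'=\big(\bar p_o-\rho(\bar p_o)\big)s_o'+\rho(\bar p_o)\,\Phi_o' .$$

If this exceeds $\kappa$, then $\rho(\bar p_o)\Phi_o'>\kappa/2$. Hence $o$ is open and $\Phi_o'$ exceeds its own threshold. This proves the claim.

Now take $I=[0,1]$, $\kappa=1/2$, and $g=f-b$. Since $f$ rises by exactly $1$, all three functions descend smoothly to $S^1$. At a critical point of (2), the equations for $\lambda$ and $w$ give $w=\delta\bar m(b)$ and $\lambda=-\delta(\nabla_w\bar g)(\bar m(b),b)$. The equation for $b$ then reads $\delta^2(\Phi'(b)-1)=0$. Thus $\Phi'(b)=1>\kappa$. ∎

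We use two elementary operations to assemble these pieces.

*Localizing.* Let $C$ be a compact set of critical points of a smooth function $G$. Let $\xi$ be a cutoff equal to $1$ near $C$, whose compact support contains no other critical points. On the part of that support outside the interior of $\{\xi=1\}$, $\|\nabla G\|$ is bounded away from zero. So if every $P(\cdot;e)$ is small enough in $C^1$, then all critical points of $G+\xi\bar P$ in the support of $\xi$ lie in the interior of $\{\xi=1\}$. They are therefore critical points of $G+\bar P$.

*Blending.* Suppose every $F(z;e)$ has positive radial derivative for $\|z\|\ge R>0$. Let $\xi$ increase radially from $0$ at radius $R$ to $1$ at radius $R+1$. Choose $\Lambda>0$ with $F/\Lambda\le\|z\|^2$ on that shell. Then $(1-\xi)F/\Lambda+\xi\|z\|^2$ still has positive radial derivative for $\|z\|\ge R$. Its averages have the same critical points as those of $F$, and it equals $\|z\|^2$ outside a ball. An additional angular variable does not affect this argument.

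**Proof of Theorem 1.** The critical set of (1) consists of one torus $C_J$ for each $J\subseteq\{1,\dots,2k\}$. On $C_J$ we have $\|v_i\|=1$ for $i\in J$, $v_i=0$ for $i\notin J$, and $y=0$.

Near $C_J$ we change coordinates. For $i\in J$, use the angle of $v_i$ and $r_i=\|v_i\|^2-1$. For $i\notin J$, use $x_i=v_i\sqrt{2-\|v_i\|^2}$. Then

$$G=\text{const}+\|r\|^2+\|y\|^2-\|x\|^2 .$$

Take the tree of Lemma 5, and choose a perturbation $P_J$ for each $J\ne\emptyset$.

- If $|J|\ge k$, let $P_J$ be $\delta$ times the function of Lemma 6, evaluated on $k$ of the angles.
- If $0<|J|<k$, then $x$ has more than $k$ coordinates. Let $x'$ consist of $k$ of them, and put $\lambda=y-x'$ and $w=y+x'$, so that $\|y\|^2-\|x'\|^2=\langle\lambda,w\rangle$. Let $b$ be one of the angles, and set $P_J=-\delta\langle\lambda,m(b;e)\rangle+\delta^2g(w/\delta,b;e)$.

In both cases $P_J=O(\delta)$ in $C^1$ near $C_J$. Let $\Theta_J$ be the read-out supplied by the corresponding lemma. Localize with cutoffs $\xi_J$ of disjoint supports, take $\delta$ small, and put

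$$F=G+\sum_{J\neq\emptyset}\xi_JP_J,\qquad \Theta=\sum_{J\ne\emptyset}\xi_J\Theta_J .$$

By Lemmas 5–7, for $\mu\in\mathcal D$ every critical point $a\ne0$ of $\bar F$ has $L_\mu(\Theta(a))<3\epsilon$.

Now consider $F(a;e)+\|\theta-\Theta(a)\|^2$. The critical points of its average are exactly the points $(\Theta(a),a)$ with $a$ critical for $\bar F$. Near the origin it equals $G(a)+\|\theta\|^2$, which has a nondegenerate saddle there. Since $F-G$ and $\Theta$ have compact support, its radial derivative is positive for large $\|(\theta,a)\|$. Blending gives $\tilde\ell$. ∎

**Proof of Theorem 2.** For (a), regard $G$ as a function on $\mathbb R^{5k}\times S^1$. Its critical manifolds are $C_J\times S^1$. The one with $J=\emptyset$ now has an angle, so the second case above applies to it as well. The rest of the proof is unchanged.

For (b), omit $\theta$ from this construction before blending. This gives $F(a,b;e)$ and $\Theta(a,b)$ on $\mathbb R^{5k}\times S^1$, with no bad critical points and with $F=\|a\|^2$ outside a compact set. In particular,

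$$P_t=t^2F(a/t,b;e)-\|a\|^2$$

is $O(t)$ in $C^1$ as $t\to0$.

We use the following known result. *A closed connected manifold of dimension at least $4$ with $\chi=0$ carries a smooth function whose critical set is a finite disjoint union of circles, with nondegenerate Hessian in the normal directions.* This is Asimov's round handle theorem [16], stated for functions as in [17]. On an odd sphere $S^{2j-1}\subset\mathbb C^j$ one can simply take $\sum_{i\le j} i|z_i|^2$.

By the Morse–Bott lemma, near each circle this function is $\text{const}+\|n_+\|^2-\|n_-\|^2$, for a splitting of the normal bundle. One summand has rank at least $5k+1$. A vector bundle over a circle has a trivial subbundle of corank one. The function can therefore be written as

$$\text{const}\pm\|a\|^2+Q(n),$$

where $a\in\mathbb R^{5k}$ and $Q$ is a nondegenerate quadratic form on the remaining normal directions.

Let $b$ be the coordinate along the circle, and add $\pm P_t$, localized, with $t$ small. A critical point near the circle must have $n=0$, and then $(a/t,b)$ is critical for $\bar F$. Use $\Theta(a/t,b)$ times the cutoff as the read-out. Doing this at every circle proves (b). ∎

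## Appendix C. If $\chi\ne0$, some critical point is insensitive to the data

Assume the hypotheses of Theorem 3(a). Put $B=\sqrt{D/\eta}$, and write $g_e(z)=\nabla\tilde\ell(z;e)$.

**Lemma 8.** *For every distribution $\nu$ on $E$, not necessarily in $\mathcal D$, there are $z\in Z$, $w:E\to[0,1]$ and $u:E\to\mathbb R^D$, with $\|u\|\le B$ and $\mathbb E_\nu\|u\|^2\le D$, that have the following property. If $\mu\in\mathcal D$ and $\Delta=\mathbb E_\mu-\mathbb E_\nu$ satisfies*

$$|\Delta w|<\eta,\qquad\|\Delta u\|<\frac{\eta}{2B},\qquad\|\Delta(uu^\top)\|_F<\frac12, \tag{3}$$

*then $L_\mu(\theta(z))\le\epsilon+3\eta$.*

*Proof.* **Step 1: a self-consistent weighting.** Fix $\lambda>0$. For $z\in Z$ and $w\in[0,1]^E$, define on the tangent space at $z$

$$v=\mathbb E_\nu\,w(e)g_e,\qquad\Sigma=\lambda I+\mathbb E_\nu\,w(e)^2g_eg_e^\top,\qquad w^+(e)=\frac{B}{\max(B,\|\Sigma^{-1/2}g_e\|)} .$$

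The gradients are bounded and $\Sigma\succeq\lambda I$. Hence $w^+\ge w_0$ for some $w_0\in(0,1)$ independent of $(z,w)$. On $Z\times[w_0,1]^E$, consider the continuous map

$$(z,w)\mapsto(\exp_z(-tv),\,w^+).$$

At the boundary of $Z$, $v$ points outward, uniformly in $w$. For all small $t>0$ the map therefore sends this space to itself, and it fixes $z$ only if $v=0$.

The map is homotopic to the identity, by shrinking $t$ and interpolating linearly in $w$. Its Lefschetz number is thus $\chi(Z)\ne0$, so it has a fixed point.

At the fixed point put $u(e)=w(e)\Sigma^{-1/2}g_e$, written in an orthonormal basis. Then

$$\|u\|\le B,\qquad\mathbb E_\nu u=0,\qquad\mathbb E_\nu uu^\top+\lambda\Sigma^{-1}=I. \tag{4}$$

In particular $\mathbb E_\nu\|u\|^2\le D$. Wherever $w<1$ we have $\|u\|=B$, so $\mathbb E_\nu(1-w)\le D/B^2=\eta$.

**Step 2: transfer to $\mu$.** Suppose that $\mu$ satisfies (3) for these $w$ and $u$. By (4),

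$$S:=\mathbb E_\mu uu^\top+\lambda\Sigma^{-1}=I+\Delta(uu^\top)\succeq I/2 .$$

Hence $x=S^{-1}\mathbb E_\mu u$ has norm at most $\eta/B$. Define $\omega(e)=w(e)\,(1-\langle x,u(e)\rangle)$. Then $0\le\omega\le2$, and

$$\mathbb E_\mu|\omega-1|\le\mathbb E_\mu(1-w)+\eta\le3\eta. \tag{5}$$

Moreover,

$$\mathbb E_\mu\,\omega(e)g_e=\Sigma^{1/2}\big(\mathbb E_\mu u-\mathbb E_\mu[uu^\top]x\big)=\lambda\Sigma^{-1/2}x,$$

which has norm at most $\sqrt\lambda\,\eta/B$.

**Step 3: the limit.** Choose a sequence $\lambda\to0$ along which $z$, $w$ and $u$ converge. Their limits are the objects in the statement, and they do not depend on $\mu$.

Suppose $\mu\in\mathcal D$ satisfies the strict inequalities (3) for the limits. Then it satisfies them for all late terms of the sequence. Passing to a further subsequence gives $\omega\ge0$ that obeys (5) and has $\mathbb E_\mu\,\omega(e)g_e(z)=0$.

By (5), $\mathbb E_\mu\omega>0$, so we may define a distribution $\mu'\propto\omega\mu$. Its support lies in that of $\mu$, so $\mu'\in\mathcal D$. The point $z$ is critical for $\tilde L_{\mu'}$. Writing $\ell$ for $\ell(\theta(z);e)$, the hypothesis gives $\mathbb E_\mu\,\omega(\ell-\epsilon)\le0$. Therefore

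$$L_\mu(\theta(z))-\epsilon\le\mathbb E_\mu(1-\omega)(\ell-\epsilon)\le3\eta.\qquad∎$$

**Proof of Theorem 3(a).** Let $\tau=\eta^2/(8D^2)$, and start with $\nu$ uniform on $E$. In each round, take $z,w,u$ from Lemma 8 and ask the $1+D+D^2$ queries $w$, $u_i/B$ and $u_iu_j/B^2$.

Suppose every answer is within $2\tau$ of the mean of that query under $\nu$. Then the three quantities in (3) are at most $3\tau$, $3\tau B\sqrt D$ and $3\tau B^2D$. These bounds imply (3), and we output $\theta(z)$.

Otherwise we have found a query $q$, possibly negated, with $\mathbb E_\mu q-\mathbb E_\nu q>\tau$. Replace $\nu$ by the distribution proportional to $\nu\exp(\tau q)$. By Hoeffding's lemma, $\mathrm{KL}(\mu\|\nu)$ falls by

$$\tau\,\mathbb E_\mu q-\ln\mathbb E_\nu\exp(\tau q)\ge\tau^2/2 .$$

It starts at no more than $\ln|E|$, so there are at most $1+2\tau^{-2}\ln|E|$ rounds. ∎

**Proof of Corollary 4.** Apply Lemma 8 with $\nu$ uniform and $\eta=1/24$. Its proof uses nothing about the read-out except that the loss lies in $[0,1]$.

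For a row $h$ of $A$, let $\mu_h\in\mathcal D$ be uniform on the graph of $h$. Then $\Delta_hq=\mathbb E_\nu[y\,h(x)\,q(x,y)]$. With $\sigma=\|A\|_{\rm op}^2/|X|$, every function $q$ therefore satisfies

$$\sum_h(\Delta_hq)^2\le\sigma\,\mathbb E_\nu q^2. \tag{6}$$

Apply (6) to $w$ and to the entries of $u$ and $uu^\top$, using $\mathbb E_\nu\|u\|^4\le B^2D$. The number of rows violating (3) is at most $\sigma(\eta^{-2}+4B^2D\eta^{-2}+4B^2D)$.

For each other row, the predictor $f$ read out at $z$ has loss at most $3/8$, so $\Delta_h(yf)\ge1/4$. By (6) there are at most $16\sigma$ such rows. Altogether,

$$r\le\sigma\,(592+55392\,D^2)\le\sigma\,(240D)^2.\qquad∎$$

## Appendix D. An SQ algorithm removes the last bad critical point

**Proof of Theorem 3(b).** Put $\gamma=\tau/2$ and $\zeta=1/(16T)$. We give the algorithm answers in $\gamma\mathbb Z\cap[-2,2]$, and we may assume it asks exactly $T$ queries on every such sequence. The set $\mathcal Q$ of queries it can ask has $\ln|\mathcal Q|=O(T\log(2/\tau))$.

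A *copy* of the algorithm is specified by offsets $o\in[-\frac12,\frac12]^T$. On $\mu$, it computes $x_t=\mathbb E_\mu q_t/\gamma+o_t$ for the $t$-th query and uses the answer $\gamma[x_t]$, where $[\cdot]$ denotes the nearest integer. Its *margin* is the least distance from any $x_t$ to $\mathbb Z+\frac12$.

With uniformly random offsets, each $x_t$ is uniform modulo $1$ given the past. For a fixed $\mu$, the margin is thus at least $4\zeta$ with probability at least $1/2$.

By Hoeffding's inequality, every $\mu$ agrees to within $\gamma\zeta$, on all of $\mathcal Q$, with an empirical distribution on $N=O(\ln(2|\mathcal Q|)/(\gamma\zeta)^2)$ points. There are at most $|E|^N$ such distributions. By a union bound we can fix $M=\lfloor N\log_2|E|\rfloor+1$ copies so that each of these distributions has a copy of margin at least $4\zeta$. By induction on $t$, every $\mu$ then has a copy of margin at least $3\zeta$.

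Give each copy variables $z_1,\dots,z_T$, so that $D=MT$. Call a list of values *clear* if each is at distance at least $\zeta$ from $\mathbb Z+\frac12$ and has $|\gamma[z_t]|\le2$. Choose smooth functions $\phi_t(z_1,\dots,z_{t-1};e)\in[-1,1]$ of compact support. On clear lists, let $\phi_t$ equal the query asked after the answers $\gamma[z_1],\dots,\gamma[z_{t-1}]$. Let $\tilde\ell$ be the sum over all copies of

$$\sum_{t=1}^T\kappa^t\Big(z_t^2-2z_t\big(\phi_t/\gamma+o_t\big)\Big).$$

Then $\langle z,\nabla\tilde\ell\rangle$ is a positive definite quadratic form plus $O(\|z\|)$, so $\tilde\ell$ is confined. At a critical point,

$$z_t-\bar\phi_t/\gamma-o_t=\sum_{s>t}\kappa^{s-t}z_s\,\partial_{z_t}\bar\phi_s/\gamma .$$

For small $\kappa>0$, downward induction on $t$ shows that $|z_t|\le1/\gamma+1$ and that the right side has absolute value at most $\zeta$.

In a copy of margin at least $3\zeta$, upward induction now gives $|z_t-x_t|\le\zeta$. So some copy is clear. In any clear copy, each answer $\gamma[z_t]$ is within $\gamma(1+\zeta)\le\tau$ of the true mean of its query. Reading out the algorithm's output from the first clear copy therefore gives loss at most $\epsilon$. At points with no clear copy the read-out is arbitrary.

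On a closed manifold of dimension at least $2D$, take a Morse function. At each critical point, its normal form has at least $D$ squares of the same sign. Blend, rescale and insert $\tilde\ell$ in those coordinates, as in the proof of Theorem 2(b). ∎

## Appendix E. The parameter count is nearly optimal, and the discontinuity is necessary

**The number of parameters in Theorems 1 and 2.** Let $E=\{1,\dots,N\}$ and $\epsilon\le1/6$, and suppose that $s=3\epsilon N$ is an integer. List the $s$-element subsets of $E$ as $A_1,A_2,\dots$. Put $\ell(j;e)=\mathbf 1[e\in A_j]$, interpolate linearly between consecutive integers $j$, and extend by constants to $\Omega=\mathbb R$. The indices $j$ form a cover with $k=O(N\log(1/\epsilon))$. The uniform distribution $\nu$ has $L_\nu\equiv3\epsilon$.

Take any $D$-dimensional modification with the properties in Theorem 1 or 2. Let $z$ minimize $\tilde L_\nu$. It is a critical point, and it is not the exceptional saddle.

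Apply Carathéodory's theorem to the vectors $(\nabla\tilde\ell(z;e),\ell(\theta(z);e))\in\mathbb R^{D+1}$. It gives a dataset $\mu$ on at most $D+2$ examples for which $z$ is critical and $L_\mu(\theta(z))=3\epsilon$. If $D+2\le N-s$, some $A_j$ misses the support of $\mu$. Then $\mu\in\mathcal D$, a contradiction. Hence $D\ge N/2-1=\Omega(k/\log(1/\epsilon))$.

**The read-out in Theorem 3(b).** Let $E=\{1,2,3\}$ and $\Omega=\mathbb R$. Put $\ell(\theta;e)=1-\sum_{i\in E\setminus\{e\}}\beta(\theta-i)$, where $\beta$ is a smooth $[0,1]$-valued bump supported in $[-\frac14,\frac14]$ with $\beta(0)=1$. Every dataset on at most two examples is in $\mathcal D$.

Let $\mu_\theta$ be the point mass at $i$ when $|\theta-i|\le\frac14$. Interpolate linearly between these intervals and extend by constants. Then $\mu_\theta\in\mathcal D$ and $L_{\mu_\theta}(\theta)=1$ for every $\theta$.

Let $Z$ and $\tilde\ell$ satisfy the geometric hypotheses of Theorem 3(a), and suppose the read-out is continuous. Then $z\mapsto\mathbb E_{e\sim\mu_{\theta(z)}}\nabla\tilde\ell(z;e)$ is a continuous vector field that points outward on any boundary. Since $\chi(Z)\ne0$, it has a zero by the Poincaré–Hopf theorem. That zero is a critical point of loss $1$ for a dataset in $\mathcal D$, whatever the dimension of $Z$.
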